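# A Structure Theorem for Linearly Dependent Encodings of Correlated Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ terminals that observe the components of a finite-alphabet memoryless source and apply block functions whose outputs should satisfy a system of linear equations. First, we show that if the equations, over any Abelian groups, fail with probability $\epsilon$, then the functions can be altered on an event of probability at most $C\epsilon$ so that the equations never fail. The constant depends only on the source. It does not depend on the blocklength, the output alphabets or the equations. Second, over a field, we show that every error-free solution is a sum of layers, one for each subset of the terminals. The layer of $p\ge2$ terminals is a sum of solutions that involve at most $p-2$ source letters each, selected according to the Gács–Körner common part of those terminals. Thus, for three terminals and over a field, univariate common parts and coset codes approximate every solution with small error probability. For four or more terminals this fails in general. The bound $p-2$ is attained, and a quadratic layer can generate an output distribution that layers of degree one cannot approach.

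## 1 Introduction

Codewords that are computed from different sources and still obey a linear equation occur in distributed source coding, in multiple-access communication and in multiple-descriptions (MD) coding. The simplest such equation is equality. Gács and Körner [2] and Witsenhausen [3] showed that two terminals can agree with high probability essentially only through the single-letter common part of their sources. Körner and Marton [4] found a second mechanism. When one linear map is applied to two sources and to their sum, the three results are linearly dependent, even if no two of the sources have a common part.

Shirani and Pradhan [1] built their MD scheme around these two mechanisms. They interpret its unstructured codebooks as carrying univariate common information among subsets of decoders, and its coset codes as carrying bivariate and multivariate common information. For three variables they list seven common components [1, Section 6.2], following [5]. This raises a converse question. For two sources, Witsenhausen's theorem rules out any further mechanism at large blocklength. Is the list also complete for more sources?

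We answer this question for every finite-alphabet memoryless source, when each codeword is computed from its own source component and the dependence is linear. The answer has two parts.

The first part is a stability theorem over arbitrary Abelian groups. Functions that violate a linear relation with probability $\epsilon$ are within $C\epsilon$ of functions that never violate it, where $C$ depends only on the source. The source need not have any symmetry, algebraic structure or connectivity.

The second part classifies the error-free functions over a field. Two terminals can share an arbitrary function of their common part. Three terminals can also apply a coset code to their additive common parts. Four terminals can also use a quadratic layer, and $p$ terminals can use a layer of degree $p-2$. Every solution is a sum of such layers. So the seven components, with the bivariate ones taken in additive form, are complete for a parity check among three terminals, while larger systems can require layers of higher degree.

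These results describe the form of the encoders. They cover, for example, the bin indices in the four-descriptions example of [1, Section 5.2]. They do not give a new rate-distortion region.

Section 2 fixes the notation, and Section 3 states the problem and reviews earlier work. Section 4 contains the main results. Section 5 shows by examples that the layers of higher degree are needed. Section 6 proves the stability theorem in four stages, and Section 7 concludes.

## 2 Definitions and Notation

We write $[1,n]=\{1,\dots,n\}$ and $\mathsf M=[1,m]$, where $m\ge2$. A *source* is a tuple $Z=(X_1,\dots,X_m)$ of random variables with finite support $\mathsf Z$. The support of $X_i$ is $\mathsf X_i$, and $Z^n$ consists of $n$ independent copies of $Z$. Functions on $\mathsf Z$, including $X_i$, act on sequences letter by letter. For $T\subset[1,n]$ we put $z_T=(z_t)_{t\in T}$.

**Definition 1.** For $I\subset\mathsf M$, join two letters of $\mathsf Z$ if they have the same value of $X_i$ for some $i\in I$. The *common part* $K_I$ maps a letter to its connected component. An *$I$-cell* is a level set of $K_I$ in $\mathsf Z^n$. The source is *pairwise connected* if $K_I$ is constant whenever $|I|\ge2$.

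For $i\in I$, the variable $K_I$ is a function of $X_i$. The $\emptyset$-cells are single points, and cells grow as $I$ grows. A cell is a product set, and we always give it the conditional distribution of $Z^n$, which is a product distribution.

For a function $g$ from a finite probability space to an Abelian group, we put $\|g\|=P(g\ne0)$. The norm of a tuple of functions is the sum of their norms. For a subgroup $N$ we put $\operatorname{dist}(g,N)=\min_{h\in N}\|g-h\|$. The minimum exists because the norm takes finitely many values.

## 3 Preliminaries

### 3.1 Problem Statement

**Definition 2.** A *linear relation* is a subgroup $\mathcal C$ of a product $G_1\times\dots\times G_m$ of Abelian groups. An $n$-letter *encoding* consists of functions $f_i:\mathsf X_i^n\to G_i$. We write
$$F(z)=\big(f_1(X_1(z)),\dots,f_m(X_m(z))\big),\qquad P_e(F)=P\big(F(Z^n)\notin\mathcal C\big).$$
The encoding is *exact* if $P_e(F)=0$. It is *supported on* $I$ if $f_i=0$ for $i\notin I$. An exact $0$-letter encoding is an element of $\mathcal C$.

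The main example is the parity check $u_1+\dots+u_m=0$ on $G_i=\mathbb F_q^k$, where $k$ may grow with $n$. Any collection of simultaneous summations is also a linear relation. We want to describe the encodings with small $P_e$, uniformly in $n$ and in the relation.

### 3.2 Prior Works

For $m=2$ and the equality relation, the problem was solved in [3]. Single-letter additive common parts were defined in [6] and used for achievability in [6], [7].

For particular sources the problem belongs to property testing. The test of Blum, Luby and Rubinfeld [8] concerns two independent uniform sources and their sum. Low-degree and affine-invariant tests are treated in [9], [10]. Two more general results are closest to ours. Austin [11] studies zero-sum equations and related difference equations for a uniform element of a compact Abelian group observed modulo subgroups. He describes the solutions modulo degenerate ones and proves a qualitative stability theorem. Alekseev and Filmus [12] prove stability for approximate polymorphisms of Boolean predicates, where the inputs and outputs are binary. Inverse theorems under the weaker hypothesis of noticeable correlation, for restricted classes of sources, are surveyed in [13]. We know of no earlier stability theorem or classification that covers arbitrary finite sources and unbounded output alphabets.

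We use two published results. A pair of random variables is *indecomposable* if the bipartite graph of its support is connected.

**Theorem A** (Ahlswede and Gács [14]). *For every finite family of indecomposable pair distributions on finite alphabets there is $\gamma\in(0,\frac12]$ with the following property. If the pairs $(V_t,V_t')$, $t\in[1,n]$, are independent with laws in the family, then for all sets $E,E'$,*
$$P(V^n\in E,\ V'^n\in E')\le P(V^n\in E)^{1/2}\,P(V'^n\in E')^{1/2+\gamma}.$$

This is tensorized hypercontractivity into $L^2$, applied to an indicator and followed by the Cauchy–Schwarz inequality.

**Theorem B** (Derksen and Sidman [15]). *In a polynomial ring $R$ over a field, an intersection $\mathfrak a$ of $p$ ideals generated by linear forms has Castelnuovo–Mumford regularity at most $p$. In particular, with $\mathfrak m$ the ideal of the variables, the local cohomology $H^1_{\mathfrak m}(R/\mathfrak a)$ vanishes in degrees $d\ge p-1$.*

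Regularity is unchanged by field extension, so finite fields are included.

Two further ideas are borrowed. The complex indexed by subsets of terminals in Appendix B adapts an argument for subspace arrangements [16], [17]. The hierarchy of heavy cells in Section 6.4 is modeled on the fat faces used for cosystolic expansion [18].

## 4 Characterization Using Polynomial Layers

### 4.1 Main Results

**Theorem 1 (Stability).** *For every source there is a constant $C$ with the following property. For every linear relation, every $n$ and every $n$-letter encoding $F$, there is an exact encoding $F'$ such that*
$$P\big(F(Z^n)\ne F'(Z^n)\big)\le C\,P_e(F).$$

*Proof.* See Section 6. ∎

**Definition 3.** Let $I\subset\mathsf M$ be nonempty. An *$I$-layer of degree at most $d$* is an encoding of the form
$$F(z)=\sum_{T\subset[1,n],\ |T|\le d}a_{T,\kappa}(z_T),\qquad \kappa=K_I(z),$$
where every $a_{T,\kappa}$ is an exact $|T|$-letter encoding supported on $I$.

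Each terminal in $I$ knows the sequence $\kappa$, so every layer is an exact encoding.

**Theorem 2 (Classification).** *Let the $G_i$ be finite-dimensional vector spaces over a field, and let $\mathcal C$ be a subspace. An encoding is exact if and only if it equals $\sum_{I\ne\emptyset}F_I$, where $F_I$ is an $I$-layer of degree at most $\max\{|I|-2,0\}$. Consequently, every encoding $F$ agrees with such a sum outside an event of probability at most $C\,P_e(F)$.*

*Proof.* The first assertion is proved in Appendix A. The second then follows from Theorem 1. ∎

**Remark 1.** The constant must depend on the source. Let $X_1,X_2$ be fair bits that differ with probability $\epsilon\in(0,1)$, and take the equality relation. The identity maps have $P_e=\epsilon$, but all exact encodings are constant.

**Remark 2.** Suppose that the terminals output $k$ symbols each, and that the relation fails in an expected fraction $\epsilon$ of the $k$ positions. Applying Theorem 1 to each position gives an exact encoding within expected Hamming distortion $C\epsilon$.

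### 4.2 Completeness of Coset Codes for Three Terminals

Let $m=3$. The exact single-letter encodings for $u_1+u_2+u_3=0$ on $\mathbb F_q$ form a vector space. Choose a basis $a^1,\dots,a^d$ and put $W_i=(a_i^1(X_i),\dots,a_i^d(X_i))$. These are additive common parts in the sense of [6], and $W_1+W_2+W_3=0$.

**Corollary 1.** *Let $n\ge1$, and let $f_i:\mathsf X_i^n\to\mathbb F_q^k$ satisfy $P(f_1+f_2+f_3\ne0)=\epsilon$. There are $dn\times k$ matrices $\Gamma_\kappa$ and functions $g_1,g_2,g_3$ such that, with probability at least $1-C\epsilon$,*
$$f_i(X_i^n)=W_i^n\,\Gamma_\kappa+g_i\big(K^n_{\{i,i+1\}}\big)-g_{i-1}\big(K^n_{\{i-1,i\}}\big),\qquad i=1,2,3.$$
*Here $\kappa=K^n_{\{1,2,3\}}$, and indices are taken modulo $3$.*

*Proof.* Apply Theorem 2. The layers of single terminals vanish, and the layer of a pair has the form $(g,-g)$. The layer of the triple is $\sum_ta_{t,\kappa}(z_t)$, after its constant term is absorbed into $t=1$. Expanding each output coordinate of $a_{t,\kappa}$ in the basis gives $\Gamma_\kappa$. ∎

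For a pairwise connected triple, Corollary 1 determines which distributions on the parity check can be simulated without communication. They are exactly the limits of finite convolutions of laws of exact single-letter encodings. Indeed, convergence to such a distribution forces $P_e\to0$, and the exact encodings are the sums $\sum_ta_t(Z_t)$.

### 4.3 Tests of a Single Function

**Corollary 2.** *Let the source be pairwise connected, with identically distributed components. Let all $G_i$ equal one finite-dimensional vector space, and let $\mathcal C$ be a subspace with no word of weight one. Then every function $f$ is within distance $C'P_e(f,\dots,f)$ of a function $f'$ with $P_e(f',\dots,f')=0$, where $C'$ depends only on the source.*

*Proof.* Put $\epsilon=P_e(f,\dots,f)$. Theorem 2 gives an exact encoding whose components $f_i'$ are within $C\epsilon$ of $f$ and are sums of functions of at most $m-2$ letters.

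A nonzero sum of this kind has norm at least $\alpha^{m-2}$, where $\alpha$ is the least probability of a letter of $X_1$. To see this, expand it as in (9) of Appendix A, and take a maximal $T$ whose term is nonzero. Then $|T|\le m-2$, and no setting of the letters outside $T$ makes the function vanish identically.

Hence the $f_i'$ coincide if $2C\epsilon<\alpha^{m-2}$. Otherwise take $f'=0$. In both cases $C'=2C\alpha^{2-m}$ suffices. ∎

Apart from the value of the constant, this contains the linearity test on $\mathbb F_q^n$ and the cube test for binary Reed–Muller codes.

## 5 Polynomial Coding Examples

### 5.1 Gains Due to a Quadratic Layer

**Example 1.** Let $V,V'$ be independent and uniform on $\mathbb F_4$. Four terminals, indexed by $\alpha\in\mathbb F_4$, observe $X_\alpha=V+\alpha V'$. Each outputs one bit, and the four bits should sum to zero.

**Lemma 1.** *In Example 1 there is an exact encoding in which each output equals $1$ with probability $3/8$. In any sum of layers of degree at most one, of any blocklength, each output is uniform or constant.*

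*Proof.* The sums of $1$, $\alpha$ and $\alpha^2$ over $\mathbb F_4$ vanish, so $\sum_\alpha X_{\alpha,1}X_{\alpha,2}=0$. Hence $f_\alpha=\operatorname{Tr}(X_{\alpha,1}X_{\alpha,2})$ is exact, and $P(f_\alpha=1)=\frac34\cdot\frac12$.

The sources are pairwise independent, so a sum of layers of degree at most one has the form $\sum_ta_t(Z_t)$, with each $a_t$ exact. It is therefore enough to show that exact single-letter encodings are affine over $\mathbb F_2$.

Every map $\mathbb F_4\to\mathbb F_2$ is an affine map plus a multiple of $\mathbf 1\{x\ne0\}$. Let $c_\alpha$ be this multiple at terminal $\alpha$. Exactness implies that
$$h(v,v')=\sum_\alpha c_\alpha\mathbf 1\{v+\alpha v'\ne0\}$$
is affine. Since $h(0,0)=0$, it is additive. It is also invariant under multiplication by a primitive element $\omega$, and $1+\omega+\omega^2=0$, so $h=3h=0$. Evaluating $h$ at $(1,0)$ and $(\alpha,1)$ gives $c_\alpha=0$. ∎

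Thus the description by convolutions in Section 4.2 fails for four terminals.

### 5.2 Layers of Higher Degree

**Example 2.** Let $m\ge3$, let $q\ge m$ be prime, and let $V,V'$ be independent and uniform on $\mathbb F_q$. Put $X_i=V+iV'$, and take the parity check on $\mathbb F_q$. For $n\ge m-2$ define
$$f_i(x)=(-1)^i\binom{m-1}{i-1}\,x_1x_2\cdots x_{m-2}.$$

**Lemma 2.** *This encoding is exact. It differs from every sum of layers of degree at most $m-3$ with probability at least $\big(\frac{q-1}{2q}\big)^{m-2}$.*

*Proof.* The product $\prod_{t\le m-2}(V_t+iV_t')$ is a polynomial in $i$ of degree at most $m-2$. Its difference of order $m-1$ vanishes, which proves exactness.

By pairwise independence, the first component $g$ of a sum of layers of degree at most $m-3$ is a sum of functions of at most $m-3$ letters. Take independent uniform $x,x'$. For $J\subset[1,m-2]$, let $x^J$ equal $x'$ on $J$ and $x$ elsewhere. Then
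$$\sum_J(-1)^{|J|}(f_1-g)(x^J)=-\prod_{t\le m-2}(x_t-x_t').$$
The right side is nonzero with probability $(1-1/q)^{m-2}$. Each $x^J$ is uniform, so the union bound finishes the proof. ∎

## 6 Correction of Encodings with Small Error Probability

We prove Theorem 1 in four stages. The first reduces it to halving the error probability at a proportional cost. The second and third construct a correction inside one cell. The fourth selects the cells to be corrected. All constants depend only on the source.

### 6.1 Stage 1: Reduction to the Syndrome

Let $A=(G_1\times\dots\times G_m)/\mathcal C$. Let $\sigma_i:G_i\to A$ be the natural map, and let $A_i$ be its image. An *$I$-sum* is a function $\sum_{i\in I}g_i$, where $g_i$ takes values in $A_i$ and depends only on $X_i(z)$. The *syndrome* $S=\sum_i\sigma_if_i$ is an $\mathsf M$-sum, and $\|S\|=P_e(F)$.

**Lemma 3.** *There is $C_0$ such that for every $\mathsf M$-sum $S$ on $\mathsf Z^n$ there are $g_i:\mathsf X_i^n\to A_i$ with*
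$$P(g_i\ne0\text{ for some }i)\le C_0\|S\|,\qquad \Big\|S-\sum_ig_i\Big\|\le\tfrac12\|S\|.$$

To deduce Theorem 1, apply Lemma 3 repeatedly. Since $\mathsf Z^n$ is finite, the remainder vanishes after finitely many steps. This gives $S=\sum_ig_i$, where all $g_i$ vanish outside an event of probability at most $2C_0\|S\|$. Lift $g_i$ to a $G_i$-valued function $\tilde g_i$, lifting $0$ to $0$. The functions $f_i-\tilde g_i$ form an exact encoding, so $C=2C_0$ suffices.

It remains to prove Lemma 3.

### 6.2 Stage 2: From Slices to a Cell

Fix an $I$-cell $\Lambda$ and a partition of $[1,n]$ into blocks $T_1,\dots,T_r$, some of which may be empty.

**Definition 4.** For $I'\subset I$ and $B\subset[1,r]$, let $N_{I'}(B)$ be the group of sums $\sum_{i\in I'}g_i$, where $g_i:\Lambda\to A_i$ depends on the letters in $\bigcup_{b\in B}T_b$ only through $X_i$. The dependence on the other letters is arbitrary.

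The group $N_I([1,r])$ consists of the $I$-sums on $\Lambda$. A function belongs to $N_I([1,r]\setminus\{a\})$ exactly when each slice obtained by fixing $z_{T_a}$ is an $I$-sum.

**Lemma 4 (Gluing Lemma).** *Let $r=2m$. There is $C_1$ such that for every $I$-cell $\Lambda$, every partition into $r$ blocks and every $S:\Lambda\to A$,*
$$\operatorname{dist}\big(S,N_I([1,r])\big)\le C_1\sum_{a=1}^r\operatorname{dist}\big(S,N_I([1,r]\setminus\{a\})\big).$$

*Proof.* See Appendix B. ∎

### 6.3 Stage 3: Removing the Terminals Outside a Subset

Fix an $\mathsf M$-sum $S$. For an $I$-cell $\Lambda$, let $q_I(\Lambda)$ be the distance from $S|_\Lambda$ to the $I$-sums on $\Lambda$. We also regard $q_I$ as a function on $\mathsf Z^n$. Note that $q_{\mathsf M}=0$.

For $I\ne\mathsf M$, put $\eta=1/(2m|\mathsf M\setminus I|)$. For nonempty $J\subset\mathsf M\setminus I$, let $Y^J$ be the output of the following memoryless channel with input $Z^n$. For each $j\in J$, with probability $\eta$, the letter is redrawn conditionally on its value of $X_j$. With the remaining probability $1-\eta|J|>0$ it is kept. The sequence $Y^J$ has the same law as $Z^n$ and lies in the same $(I\cup J)$-cell.

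**Lemma 5.** *For every $I\ne\mathsf M$ and every $I$-cell $\Lambda$,*
$$q_I(\Lambda)\le2mC_1\sum_{\emptyset\ne J\subset\mathsf M\setminus I}P\big(S(Y^J)\ne0\mid Z^n\in\Lambda\big).$$

*Proof.* Give each coordinate an independent uniform label $(a,j)\in[1,2m]\times(\mathsf M\setminus I)$. Let $T_{a,j}$ be the label classes, and put $T_a=\bigcup_jT_{a,j}$.

Fix the labels, an index $a$ and a value $y$ of $z_{T_a}$. Obtain $y'$ by redrawing the letters of $y$ in each $T_{a,j}$ conditionally on $X_j$. For $J\subset\mathsf M\setminus I$, let $y^J$ equal $y'$ on $\bigcup_{j\in J}T_{a,j}$ and $y$ elsewhere. Let $u$ range over the remaining coordinates of $\Lambda$, and consider
$$u\longmapsto\sum_{J\subset\mathsf M\setminus I}(-1)^{|J|}S(y^J,u).$$
For $j\notin I$, the contribution of terminal $j$ cancels between $J$ and $J\cup\{j\}$. So this function is an $I$-sum. Its term $J=\emptyset$ is the slice $S(y,\cdot)$. The distance from that slice to the $I$-sums is therefore at most $\sum_{J\ne\emptyset}P_u(S(y^J,u)\ne0)$.

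Average over $y$ and $y'$, apply Lemma 4, and then average over the labels. For each $a$, the pair $\big((y,u),(y^J,u)\big)$ then has the law of $(Z^n,Y^J)$ given $Z^n\in\Lambda$. ∎

### 6.4 Stage 4: Correction on Heavy Cells

We now prove Lemma 3. Put $\epsilon=\|S\|$, and let $p_I(z)$ be the conditional probability of $\{S\ne0\}$ in the $I$-cell of $z$. We use thresholds $1=\theta_0\ge\theta_1\ge\dots\ge\theta_m>0$, chosen below.

**Step 1: Selection of cells.** Call $z$ *$I$-heavy* if $p_I(z)\ge\theta_{|I|}$. Let $E_I$ be the set of points that are $I$-heavy and are not $U$-heavy for any $U\supsetneq I$. This set is a union of $I$-cells. Every point with $S(z)\ne0$ is $\emptyset$-heavy, so the sets $E_I$ cover the support of $S$. By Markov's inequality, for $U\supset I$ and every $U$-cell $\Lambda'$,
$$P(E_I\mid\Lambda')\le p_U(\Lambda')/\theta_{|I|}.\tag{1}$$
In particular, $P(E_I)\le\epsilon/\theta_m$.

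**Step 2: The correction.** For each $I$ and each $I$-cell $\Lambda\subset E_I$, take an $I$-sum nearest to $S|_\Lambda$, and extend its summands by zero. The summand of terminal $i\in I$ remains a function of $X_i(z)$, because that terminal knows $K_I(z)$. Let $g_i$ be the total of the summands of terminal $i$.

All $g_i$ vanish outside $\bigcup_IE_I$, so the first inequality of Lemma 3 holds with $C_0=2^m/\theta_m$. At a point that lies in exactly one $E_I$, only one correction acts. Hence
$$\Big\|S-\sum_ig_i\Big\|\le\sum_{I\ne\mathsf M}\mathbb E[\mathbf 1_{E_I}q_I]+\sum_{I\ne I'}P(E_I\cap E_{I'}).\tag{2}$$

**Step 3: The remaining error.** By Lemma 5, it suffices to bound probabilities of two kinds:

(a) $P(Z^n\in E_I,\ S(Y^J)\ne0)$, for which we put $U=I\cup J$.

(b) $P(E_I\cap E_{I'})$, for which we put $U=I\cup I'$. We may assume that $I$ and $I'$ are incomparable, since otherwise the intersection is empty.

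In both cases $U$ strictly contains $I$, and in case (b) it also strictly contains $I'$. Condition on a $U$-cell $\Lambda'$, and write $p=p_U(\Lambda')$ and $u=|U|$. If $p\ge\theta_u$, then $E_I$ does not meet $\Lambda'$. So assume that $p<\theta_u$.

In case (a), consider the pairs $(K_I(Z_t),Y_t^J)$. Given $\Lambda'$ they are independent. They are also indecomposable: their support graph connects letters with the same $K_I$, and it connects letters with the same $X_j$ for $j\in J$. In case (b), the pairs $(K_I(Z_t),K_{I'}(Z_t))$ are independent and indecomposable given $\Lambda'$, by the definition of $K_U$. Only finitely many pair distributions occur, so Theorem A provides one $\gamma$ for all of them.

In each case, both events have conditional probability at most $p/\theta_{u-1}$, by (1) and the definition of $p$. Their joint conditional probability is thus at most
$$(p/\theta_{u-1})^{1+\gamma}\le\theta_{u-1}^{-2}\,\theta_u^{\gamma}\,p.$$
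Averaging over $\Lambda'$ bounds each probability in (a) and (b) by $\theta_{u-1}^{-2}\theta_u^\gamma\epsilon$.

There are at most $4^m$ terms of each kind. Choose $\theta_1,\dots,\theta_m$ in turn so that
$$\theta_{u-1}^{-2}\,\theta_u^\gamma\le\frac1{2\cdot4^m(2mC_1+1)}.$$
Then the right side of (2) is at most $\epsilon/2$. This proves Lemma 3 and Theorem 1. ∎

## 7 Conclusion

For every finite-alphabet memoryless source, we showed that encodings which nearly satisfy a linear relation are close to encodings which always satisfy it. The bound is linear in the error probability and independent of the blocklength. Over a field, the exact encodings are sums of polynomial layers indexed by subsets of terminals. In this setting the mechanisms of [1] are complete for three terminals, while $m$ terminals may require degree $m-2$.

We have not evaluated the constant $C$. We have also not treated non-Abelian relations, or the weaker hypothesis that the syndrome has entropy $o(n)$.

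## Appendix A: Proofs for Section 4

### A.1 Relations Among Tensor Products

**Lemma 6.** *Let $p\ge2$ and $d\ge p-1$. For $t\in[1,d]$, let $V^t$ be a finite-dimensional vector space with subspaces $V_1^t,\dots,V_p^t$ whose intersection is zero. Then every relation $u_1+\dots+u_p=0$ with $u_i\in\bigotimes_tV_i^t$ is a sum of such relations, each of which has at least one zero term.*

*Proof.* Let $R$ be the symmetric algebra of the dual of $\bigoplus_tV^t$. Let $\mathfrak a_i$ be generated by the linear forms that vanish on $\bigoplus_tV_i^t$. By hypothesis, $\sum_i\mathfrak a_i=\mathfrak m$. Put $\mathfrak a=\bigcap_i\mathfrak a_i$, and define $Q$ by the exact sequence
$$0\to R/\mathfrak a\to\bigoplus_iR/\mathfrak a_i\to Q\to0.$$
In multidegree $(1,\dots,1)$, the modules $R$ and $R/\mathfrak a_i$ are the duals of $\bigotimes_tV^t$ and $\bigotimes_tV_i^t$. So in this multidegree $Q$ is the dual of the space of relations.

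Suppose that an element $\varphi$ of this dual annihilates every relation with a zero term. For each $i$, it annihilates the kernel of the projection to $u_i$, so it lies in the image of $R/\mathfrak a_i$. Thus $\mathfrak a_i\varphi=0$ for all $i$, and $\varphi$ is an element of $H^0_{\mathfrak m}(Q)$ of total degree $d$. In the exact sequence
$$\bigoplus_iH^0_{\mathfrak m}(R/\mathfrak a_i)_d\to H^0_{\mathfrak m}(Q)_d\to H^1_{\mathfrak m}(R/\mathfrak a)_d,$$
the left term is zero because each $R/\mathfrak a_i$ is a polynomial ring and $d\ge1$. The right term is zero by Theorem B. Hence $\varphi=0$. ∎

### A.2 Proof of Theorem 2

Sums of layers are exact. For the converse, we show by induction on $p=|I|$ that an exact encoding $F$ supported on $I$ is a sum of layers of the stated degrees. If $p=1$, then $F$ is a function of $K_I(z)$, and so it is a layer of degree zero.

Let $p\ge2$. Multiplying by the indicator of an $I$-cell preserves exact encodings supported on $I$. We may therefore work on one $I$-cell $\Lambda=\beta_1\times\dots\times\beta_n$ and extend all functions by zero.

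Fix $o\in\Lambda$, and let $e_t$ substitute $o_t$ for the $t$-th letter. On $\Lambda$,
$$F=\sum_{T\subset[1,n]}F^T,\qquad F^T=\prod_{t\in T}(1-e_t)\prod_{t\notin T}e_t\,F.\tag{9}$$
Each $F^T$ is exact, is supported on $I$, and depends only on $z_T$ within $\Lambda$. The terms with $|T|\le p-2$ form an $I$-layer.

Now let $|T|\ge p-1$. By induction, it suffices to split $F^T$ into exact encodings supported on proper subsets of $I$. Let $V^t$ be the space of scalar functions on $\beta_t$. Let $V_i^t$ consist of those that depend only on $X_i$ and vanish at $o_t$. Since $\beta_t$ is connected, $\bigcap_{i\in I}V_i^t=0$. The $i$-th component of $F^T$ lies in $G_i\otimes\bigotimes_{t\in T}V_i^t$.

With the notation of Section 6.1, split $G_i\cong\ker\sigma_i\oplus A_i$. The part in $\ker\sigma_i$ is an exact encoding supported on $\{i\}$. What remains is a relation among the spaces $A_i\otimes\bigotimes_tV_i^t$.

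Write $A=A_\cap\oplus A'$, where $A_\cap=\bigcap_{i\in I}A_i$. Then $A_i=A_\cap\oplus(A_i\cap A')$, and the spaces $A_i\cap A'$ have zero intersection. Apply Lemma 6 to each coordinate of the part in $A_\cap$. Apply it to the part in $A'$ with $A'$ as one more tensor factor. This gives the required splitting. ∎

## Appendix B: Proofs for Section 6

We prove Lemma 4 by induction on the set of terminals. The induction needs a stronger statement, Lemma 9, for which we first prepare a probabilistic lemma and an algebraic lemma.

### B.1 A Metric Inequality on Cells

**Lemma 7.** *There is $L$, depending only on the source, such that for every $I$-cell $\Lambda$ of any blocklength and every pseudometric $\rho$ on $\Lambda$,*
$$\mathbb E\rho(y,o)\le L\sum_{i\in I}\mathbb E\rho(y,y^{(i)}).$$
*Here $y,o$ are independent random points of $\Lambda$, and $y^{(i)}$ is obtained by redrawing $y$ conditionally on $X_i(y)$.*

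*Proof.* The case $I=\emptyset$ is trivial. Otherwise put $\ell=|\mathsf Z|$. Obtain $y'$ from $y$ by $\ell$ rounds, each of which redraws the sequence given $X_i$ for every $i\in I$ in turn. The distribution on $\Lambda$ is stationary for these steps, so
$$\mathbb E\rho(y,y')\le\ell\sum_{i\in I}\mathbb E\rho(y,y^{(i)}).$$

The single-letter kernel from $y$ to $y'$ is strictly positive within each class of $K_I$. Hence there is an integer $k\ge2$, depending only on the source, such that this kernel is a mixture of two kernels, one of which has weight $1/k$ and draws an independent letter from the class. Let $T$ be the random set of coordinates where the independent draw is used. Obtain $y''$ from $y$ by a further independent draw on $T$. Then $(y'',y')$ has the law of $(y,y')$, so $\mathbb E\rho(y,y'')\le2\mathbb E\rho(y,y')$.

Finally, assign the coordinates independently and uniformly to $k$ groups, and change $y$ into $o$ one group at a time. Each step has the law of $(y,y'')$. Thus $L=2k\ell$ suffices. ∎

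### B.2 An Algebraic Lemma

A *diagram* $D$ assigns an Abelian group $D(B)$ to each $B\subset[1,r]$, with compatible restriction maps $D(B)\to D(B')$ for $B'\subset B$. For $B_0\subset[1,r]$, its Koszul complex is
$$\mathcal K_s(D,B_0)=\bigoplus_{B\subset B_0,\ |B|=s}D(B)\,\xi_B,\qquad\delta(u\,\xi_B)=\sum_{b\in B}\pm\,u|_{B\setminus\{b\}}\,\xi_{B\setminus\{b\}}.$$
Here $\xi_B$ is the increasing exterior product of symbols $\xi_b$, and the signs are those of contraction with $\sum_b\xi_b^*$.

Call $D$ *$c$-regular* if, for every $B_0$, this complex is exact at every $s>c$. For a short exact sequence of diagrams $0\to D'\to D\to D''\to0$, the long exact homology sequence gives two rules.

(R1) If $D'$ and $D''$ are $c$-regular, then so is $D$.

(R2) If $D$ is $c$-regular and $D'$ is $(c-1)$-regular, then $D''$ is $c$-regular.

**Lemma 8.** *Let $0\to D_1\to\dots\to D_p\to0$ be a complex of diagrams, with homology diagrams $H_j$. Assume that:*

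*(a) $D_j$ is $(2j-2)$-regular for $j<p$;*

*(b) all restriction maps of the $D_j$ are injective;*

*(c) each restriction $H_j(B)\to H_j(B\setminus\{b\})$, $b\in B$, is zero.*

*Then $D_p$ is $(2p-2)$-regular.*

*Proof.* Let $\mathrm{Bd}_j\subset\mathrm{Cy}_j\subset D_j$ be the boundaries and the cycles. We show by induction that $\mathrm{Bd}_j$ is $(2j-3)$-regular. This holds for $\mathrm{Bd}_1=0$.

Assume it for $j$, and let $|B|=s>2j-2$. Take Koszul complexes with $B_0=B$. The homology of $\mathrm{Cy}_j$ at $s$ is zero by (b). The homology of $\mathrm{Bd}_j$ at $s-1$ is zero by assumption. Hence the homology of $H_j$ at $s$ is zero. By (c), that homology is $H_j(B)$.

So $H_j(B)=0$ whenever $|B|>2j-2$. Therefore $H_j$ is $(2j-2)$-regular, and by (R1) so is $\mathrm{Cy}_j$. If $j<p$, then (a) and (R2) show that $\mathrm{Bd}_{j+1}=D_j/\mathrm{Cy}_j$ is $(2j-1)$-regular. If $j=p$, then $\mathrm{Cy}_p=D_p$, which is the claim. ∎

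### B.3 Exactness with Norm Bounds

The groups $N_{I'}(B)$ of Definition 4 form a diagram $N_{I'}$ whose restriction maps are inclusions.

**Lemma 9.** *For each $r$ there is $c$, depending only on $r$ and the source, with the following property. For every $I$-cell $\Lambda$, every partition into $r$ blocks, all groups $A_i\subset A$ and every $s>2|I|-2$,*
$$\operatorname{dist}\big(x,\ \delta\mathcal K_{s+1}(N_I,[1,r])\big)\le c\,\|\delta x\|\qquad\text{for all }x\in\mathcal K_s(N_I,[1,r]).\tag{3}$$

*Proof.* We use induction on $p=|I|$. For $p=0$ all groups are zero. Let $p\ge1$. Below, $c$ denotes constants that depend only on $r$ and the source.

**Step 1: Proper subsets.** Let $I'\subsetneq I$ and $B_0\subset[1,r]$. The complex $\mathcal K(N_{I'},B_0)$ splits as a direct sum, according to the values of the letters outside the blocks of $B_0$ and the $I'$-cell of the remaining letters. Its norm is the probability-weighted average of the norms of the summands. The induction hypothesis applies to each summand. So $\mathcal K(N_{I'},B_0)$ satisfies the analogue of (3) for $s>2|I'|-2$.

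**Step 2: A second norm.** For $o\in\Lambda$, let $e_o^a$ substitute $o_{T_a}$ for $z_{T_a}$. This operator preserves every $N_{I'}(B)$, and in fact maps it into $N_{I'}(B\cup\{a\})$. Define
$$\Pi_o=\prod_{a=1}^r(1-e_o^a),\qquad\|x\|^*=\mathbb E_o\|\Pi_ox\|,$$
where $o$ is a random point of $\Lambda$. This is a pseudonorm with finitely many values, and we write $\operatorname{dist}^*$ for its distance. Substitution in any set of blocks preserves $\|\cdot\|$ on average, and $(1-e_{o'}^a)e_o^a=0$. Hence
$$\|x\|^*\le2^r\|x\|,\qquad\|e_o^ax\|^*=0,\qquad\|x-\Pi_ox\|^*=0.\tag{4}$$

The inequalities of Step 1 also hold for $\|\cdot\|^*$. Indeed, choose $o$ with $\|\delta\Pi_ox\|\le\|\delta x\|^*$. Step 1 gives $w$ with $\|\Pi_ox-\delta w\|\le c\|\delta x\|^*$, and (4) gives $\|x-\delta w\|^*\le2^rc\|\delta x\|^*$.

**Step 3: A complex over subsets of terminals.** With new exterior symbols $\zeta_i$, $i\in I$, define
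$$D_j=\bigoplus_{I'\subset I,\ |I'|=j}N_{I'}\,\zeta_{I'}.$$
Let $\partial:D_j\to D_{j+1}$ be exterior multiplication by $\sum_{i\in I}\zeta_i$. Then $D_0=0$ and $D_p=N_I$. We claim that, for $b\in B$ and $x\in D_j(B)$,
$$\operatorname{dist}^*\big(x,\ \partial D_{j-1}(B\setminus\{b\})\big)\le c\,\|\partial x\|^*.\tag{5}$$

Write $x_y$ for the slice of $x$ at $z_{T_b}=y$. Membership in $\partial D_{j-1}(B\setminus\{b\})$ is a separate condition on each slice. Let $\mathcal W$ be the group of permitted slices, and define the pseudometric $\rho(y,y')=\operatorname{dist}(x_y-x_{y'},\mathcal W)$.

Suppose that $X_i(y)=X_i(y')$ with $i\in I$, and put $v=x_y-x_{y'}$. Since $b\in B$, the summand of terminal $i$ cancels in every component of $v$. Let $\iota$ be contraction with $\zeta_i^*$. The cancellation shows that $\iota v$ is a slice of an element of $D_{j-1}(B\setminus\{b\})$, so $\partial\iota v\in\mathcal W$. The identity $v=\partial\iota v+\iota\partial v$ now gives
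$$\rho(y,y')\le\|\partial v\|\le\|(\partial x)_y\|+\|(\partial x)_{y'}\|.$$
Lemma 7, applied to the coordinates in $T_b$, yields
$$\mathbb E_{o'}\operatorname{dist}\big((1-e_{o'}^b)x,\ \partial D_{j-1}(B\setminus\{b\})\big)\le2mL\,\|\partial x\|.\tag{6}$$
Choose $o$ with $\|\partial\Pi_ox\|\le\|\partial x\|^*$. Apply (6) to $\Pi_ox$, and fix an $o'$ at which the distance is at most its mean. By (4), $\|x-(1-e_{o'}^b)\Pi_ox\|^*=0$, and (5) follows.

**Step 4: Passing to exact algebra.** We next show that, for $s>2p-2$ and $x\in\mathcal K_s(N_I,[1,r])$,
$$\operatorname{dist}^*\big(x,\ \delta\mathcal K_{s+1}(N_I,[1,r])\big)\le c\,\|\delta x\|^*.\tag{7}$$
Suppose that no constant works for some $s\le r$. Then for each $\nu\ge1$ there are a cell, a partition, groups and an element $x_\nu$ that violate (7) with $c=\nu$. Put $\epsilon_\nu=\|\delta x_\nu\|^*$.

For each $j$ and $B$, let $D_j^\nu(B)$ be the group in the $\nu$-th instance, and form
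$$\widehat D_j(B)=\Big(\prod_\nu D_j^\nu(B)\Big)\Big/\big\{(v_\nu):\text{ there is }c'\text{ with }\|v_\nu\|^*\le c'\epsilon_\nu\text{ for all }\nu\big\}.$$
This construction commutes with finite direct sums. The restrictions preserve $\|\cdot\|^*$, and $\partial$ increases it by a factor of at most $m$. So the $\widehat D_j$ form a complex of diagrams.

This complex satisfies the hypotheses of Lemma 8. Hypothesis (a) follows from Step 2. Hypothesis (b) holds because the restrictions preserve $\|\cdot\|^*$. Hypothesis (c) follows from (5). Hence $\widehat D_p$ is $(2p-2)$-regular.

The class of $(x_\nu)$ is a cycle of $\mathcal K_s(\widehat D_p,[1,r])$, so it is a boundary. There are therefore $w_\nu$ and $c'$ with $\|x_\nu-\delta w_\nu\|^*\le c'\epsilon_\nu$ for all $\nu$. For $\nu\ge c'$ this is a contradiction, which proves (7).

**Step 5: Return to the first norm.** Since $e_o^a$ maps $N_I(B)$ into $N_I(B\cup\{a\})$, the operator $h_o^a=\xi_a\wedge e_o^a$ maps $\mathcal K_s(N_I,[1,r])$ into $\mathcal K_{s+1}(N_I,[1,r])$. It satisfies $\delta h_o^a+h_o^a\delta=e_o^a$. Put $h_o=\sum_ah_o^a\prod_{b<a}(1-e_o^b)$. Then
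$$1-\Pi_o=\delta h_o+h_o\delta,\qquad\mathbb E_o\|h_ov\|\le2^r\|v\|.\tag{8}$$

Given $x$, use (7) and (4) to find $x'=x-\delta w$ with $\|x'\|^*\le2^rc\|\delta x\|$. By (8),
$$x-\delta(w+h_ox')=\Pi_ox'+h_o\delta x.$$
The mean norm of the right side is at most $2^r(c+1)\|\delta x\|$. Choosing $o$ where the norm is at most its mean proves (3). ∎

### B.4 Proof of Lemma 4

Choose $S_a\in N_I([1,r]\setminus\{a\})$ nearest to $S$, and put $\Delta=\sum_a\|S-S_a\|$. Define
$$x=\sum_a(-1)^{a-1}S_a\,\xi_{[1,r]\setminus\{a\}}\in\mathcal K_{r-1}(N_I,[1,r]).$$
In the Koszul complex of all $A$-valued functions on $\Lambda$, we have $\|x-\delta(S\xi_{[1,r]})\|=\Delta$. Hence $\|\delta x\|\le r\Delta$.

Since $r-1=2m-1>2|I|-2$, Lemma 9 gives $S'\in N_I([1,r])$ with $\|x-\delta(S'\xi_{[1,r]})\|\le cr\Delta$. Comparing one component gives $\|S_1-S'\|\le cr\Delta$. Therefore $\|S-S'\|\le(cr+1)\Delta$, and $C_1=cr+1$ suffices. ∎
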